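# Convex Label Recovery Under Heavy Noise Requires Approximately Linear Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*— Label noise can be removed by a convex program that splits the observed label matrix into a clean part and a row-sparse part. The LNSI model of Wei *et al.* does this by assuming that the clean part is a linear image of the features. This article shows that, under heavy noise, an approximate form of that assumption is necessary. We consider every program that minimizes a regularizer plus the row-wise distance to the observed labels and has a semidefinite description of size $s$. The program may depend on all $n$ examples in any way. If it recovers the label matrices of a class with small error under uniform noise close to the trivial limit, then the whole class is close in $L_1$ to linear functions of one fixed map with $\exp(O(\log n\,\log s\,(\log\log s)^2))$ features. Here the number of labels and the accuracy are fixed. Together with a linear program, this characterizes the classes that admit convex recovery of quasi-polynomial size at all constant noise rates below that limit. A superpolynomial number of features can be necessary. Finally, on suitable features and at any fixed positive noise rate, no program below stretched-exponential size recovers the label matrices of all linear classifiers. All results concern the recovered matrix itself, before any rounding.**

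***Index Terms*— Convex relaxation, label noise, matrix recovery, Rademacher complexity, side information.**

## I. Introduction

Training labels are often wrong, and the rates at which classes are confused are rarely known. It is therefore attractive to repair the labels directly, with the features as side information and without a model of the noise.

Wei *et al.* [1] proposed such a method, called LNSI. It writes the observed label matrix as $Y=XZ+E$, where $X$ holds the features and $E$ is row-sparse, and finds the decomposition by convex optimization. Its stated aims are to recover the true labels, to handle many classes, and to need only weak assumptions. However, it asks the clean label matrix to *equal* $XZ$, which is much stronger than linear separability.

One may hope that a better convex model would remove this requirement. LNSI already contains a Laplacian term that couples the examples through a graph built from the sample. One could add learned graphs, higher-order constraints, or a semidefinite hierarchy tailored to the sample. This article determines what all such models can achieve. The results have three aspects.

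1. **Approximate linearity is necessary.** Let there be $c$ classes, and let each label be kept with probability $\gamma$ and otherwise redrawn uniformly. Suppose that programs of size $s$ on $n$ examples recover a class with error $\varepsilon$. Then the class is within $4c(\gamma+\varepsilon+\delta)$ of linear in quasi-polynomially many fixed features, for any fixed $\delta>0$ (Theorem 5). A converse gives a characterization (Corollary 6). For two classes, the least penalized Rademacher complexity of a convex model matches the least error of linear approximation with leading constant one, up to the same change of size (Theorem 7).
2. **The loss cannot be polynomial.** For parity functions, coupling the examples saves a superpolynomial factor over every fixed feature map (Theorem 8).
3. **Linear separability is not enough.** On suitable features, at any fixed positive noise rate, every program below stretched-exponential size leaves about half of the noise or more (Theorem 9).

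Theorem 5 is informative when $\gamma+\varepsilon$ is small compared with $1/c$. Its features may depend on the class and the input distribution, and we do not construct them efficiently. None of our lower bounds covers methods that round real-valued scores afterwards.

## II. Related Work

This section reviews the closest results and identifies the ideas that we borrow.

### A. Label Noise Handling

Long and Servedio [2] showed that random noise defeats convex potential boosters. Daniely *et al.* [3] proved lower bounds for convex losses over a fixed feature map. Neither result covers arbitrary constraints built from the sample. On the positive side, a convex surrogate followed by rounding learns large-margin halfspaces under random noise [4]. Recovering a label matrix and rounding a score are therefore different tasks.

### B. Linear Side Information

Approximation in $L_1$ by few features suffices for agnostic learning [5]. Our Theorem 2 is a multi-class version of this standard fact. For statistical query algorithms, converses are obtained from $L_1$ duality and orthogonal families [6], [7], and we use the same two devices. Such converses extend to convex objectives that are averages of one term per example [8]. They do not extend directly to programs that couple examples: Theorem 8 gives programs that beat the statistical query bound for parities. That construction adapts the collision scheme of Blum *et al.* [9]. Theorem 9 uses Daniely's approximation of a parity by a polynomial [10].

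### C. Size of Semidefinite Programs

Lee *et al.* [11] proved the first superpolynomial lower bounds for general semidefinite relaxations of explicit problems. Kothari and Lin [12] and the preprint [13] recently obtained exponential or nearly exponential bounds. In particular, [13] approximates noise-smoothed positive semidefinite (PSD) functions by low-degree PSD polynomials and combines this with bounded independence. Our Theorem 3 is a form of that principle, and we do not claim the principle as new. The Appendix proves the version that we need. Those works bound the size of particular formulations. The contribution here is a structural description of *every* class that admits small recovery programs under heavy noise.

## III. Preliminaries

Let $\mu$ be a distribution on a domain $\mathcal X$, and let $\mathcal C$ be a class of functions $f:\mathcal X\to[c]$. A sample $X=(x_1,\dots,x_n)$ is drawn i.i.d. from $\mu$. Its clean labels are $t_i=f(x_i)$. Given the sample, the observed labels $y_i$ are independent. We assume measurability wherever an expectation is taken.

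The noise has *gap* $\gamma$ if $\Pr(y_i=t_i\mid x_i)\ge\Pr(y_i=a\mid x_i)+\gamma$ for all $a\neq t_i$. Such noise may depend on the instance. *Uniform noise with parameter $\gamma$* keeps $t_i$ with probability $\gamma$ and otherwise draws $y_i$ uniformly from $[c]$. It has gap $\gamma$ and flips labels at rate $\eta=(1-\gamma)(1-1/c)$.

Write $\mathbf 1_a$ for the $a$th unit vector of $\mathbb R^c$. The class is *$(m,\alpha)$-linear* if there is one map $\phi:\mathcal X\to\mathbb R^m$ such that
$$\min_{Z\in\mathbb R^{m\times c}}\ \mathbb E_\mu\|\mathbf 1_{f(x)}-Z^\top\phi(x)\|_1\le\alpha\qquad\text{for all }f\in\mathcal C. \tag{1}$$

A random vector is *$D$-wise uniform* if any set of at most $D$ coordinates is uniformly distributed. We write $y^\circ$ for a uniform element of $[c]^n$. A *spectrahedron of size $s$* is a set $\{v:L(v)\succeq0\}$, where $L$ is an affine map into the symmetric $s\times s$ matrices. A polyhedron with $s$ inequalities is a special case. Throughout, $n\ge2$ and $s\ge16$.

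## IV. Convex Label Recovery

We define the model in Section IV-A and give a linear program for approximately linear classes in Section IV-B.

### A. Model

Let $e_1,\dots,e_c$ be points of a finite-dimensional normed space with $\|e_a-e_b\|=1$ for $a\ne b$. For a matrix $U$ with rows in this space, put $d(U,y)=\sum_i\|U_i-e_{y_i}\|$. Between two label vectors, $d$ is the Hamming distance. A *recovery program* is
$$F(y)=\min_U\ R(U)+d(U,y), \tag{2}$$
where $R$ may take the value $+\infty$ and the minimum is finite and attained. The program has *size $s$* if
$$\{(U,r,\ell):\ R(U)\le r,\ \ \|U_i-e_a\|\le\ell_{ia}\text{ for all }i,a\} \tag{3}$$
is a linear image of a spectrahedron of size $s$. The triangle inequality gives
$$|F(y)-F(y')|\le d(y,y')\le n. \tag{4}$$

A *scheme* assigns a program of size at most $s$ to every unlabeled sample $X$. The assignment need not be computable. The *error* of the scheme on $f$ is $\mathbb E\,d(\hat U,t)/n$, where $\hat U$ minimizes (2). Our upper bounds hold for every choice of minimizer, and our lower bounds hold even for the most favorable choice.

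LNSI is a scheme of polynomial size. Take $e_a=2\cdot\mathbf 1_a-(1,\dots,1)$ and the norm $\|\cdot\|_2/(2\sqrt2)$. Then $d(U,y)$ is a multiple of $\|E\|_{2,1}$. The function $R$ collects the nuclear norm, the Frobenius norm, the Laplacian term, and the constraints $U=XZ\in[-1,1]^{n\times c}$.

### B. A Linear Program

Put $\Gamma=\sqrt{2(m+1)\ln(n+1)/n}$, and let $\operatorname{dist}_1$ denote distance in $\ell_1$.

*Lemma 1:* Let $V\subseteq\mathbb R^n$ be a subspace of dimension at most $m$. Let $\xi_i\in[-1,1]$ be independent with mean zero. Then
$$\mathbb E\max_{u\in[-1,1]^n}\big[\langle\xi,u\rangle-\operatorname{dist}_1(u,V)\big]\le\Gamma n .$$

*Proof:* For $v\in V$, let $\bar v$ be $v$ clipped to $[-1,1]^n$. Then $\xi_iu_i-|u_i-v_i|\le\xi_iu_i-|u_i-\bar v_i|\le\xi_i\bar v_i$. Moreover, $\bar v$ is the average over $\theta\in[-1,1]$ of the vectors $(\operatorname{sign}(v_i-\theta))_i$. By Sauer's lemma there are at most $(n+1)^{m+1}$ such sign vectors as $v$ and $\theta$ vary. The maximal inequality for sub-Gaussian variables finishes the proof. □

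*Theorem 2:* If $\mathcal C$ is $(m,\alpha)$-linear, then one scheme of linear programs of size $O(nc)$ has error at most $(\alpha+c\Gamma)/\gamma$ under every noise with gap $\gamma>0$.

*Proof:* Let $\Phi$ have rows $\phi(x_i)$. Use $e_a=\mathbf 1_a$ and the norm $\frac12\|\cdot\|_1$. Restrict the rows of $U$ to the probability simplex, and put $R(U)=\min_Z\|U-\Phi Z\|_1$, with the entrywise norm.

Let $T$ and $Y$ be the clean and observed one-hot matrices. Write $Y=P+\Xi$ with $P=\mathbb E[Y\mid X]$. Since $d(U,y)=n-\langle Y,U\rangle$, comparing $\hat U$ with $T$ gives
$$\gamma\,d(\hat U,t)\le\langle P,T-\hat U\rangle\le\big[\langle\Xi,\hat U\rangle-R(\hat U)\big]-\langle\Xi,T\rangle+R(T).$$
By Lemma 1, applied to each column, the bracket has mean at most $c\Gamma n$. The next term has mean zero, and $\mathbb ER(T)\le\alpha n$. □

## V. Theoretical Analyses

We first state an invariance property of small programs. We then prove the main theorem, and finally give a sharp version for Rademacher complexity.

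### A. Invariance of the Optimal Value

*Theorem 3:* For every $c$ and $\delta\in(0,1/2)$ there is an integer
$$D=D(s,\delta)\le C_{c,\delta}\,\ln s\,(\ln\ln s)^2$$
with the following property. For every recovery program of size $s$ and every $D$-wise uniform $y\in[c]^n$,
$$|\mathbb EF(y)-\mathbb EF(y^\circ)|\le\delta n .$$

The proof is in the Appendix.

### B. Necessity of Linear Side Information

The program is chosen after the sample is seen. We therefore need label distributions that are nearly $D$-wise uniform *conditionally on the sample*. The next lemma builds them from orthogonality alone. Its last step is the correction argument of Alon *et al.* [14].

*Lemma 4:* Let $q_1,\dots,q_M$ map $\mathcal X$ to distributions on $[c]$, and put $h_j=q_j-(1/c,\dots,1/c)$. Suppose that, for $j\ne k$, every coordinate of $h_j$ is orthogonal in $L_2(\mu)$ to every coordinate of $h_k$. Given $X$, choose $j$ uniformly and draw $z_i\sim q_j(x_i)$ independently. If $M\ge(cn)^{2D}/\delta^2$ with $D=D(s,\delta)$, then every scheme of size $s$ satisfies
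$$\big|\mathbb E[F(z)-F(y^\circ)]\big|\le2\delta n .$$

*Proof:* Identify $[c]$ with $\mathbb Z_c$. Let $\chi=\prod_i\chi_i$ be a character of $\mathbb Z_c^n$ whose support $S$ has between $1$ and $D$ elements. There are at most $(cn)^D$ such characters, and
$$\mathbb E[\chi(z)\mid X]=\frac1M\sum_{j=1}^M\ \prod_{i\in S}\ \sum_a h_j(x_i)_a\,\chi_i(a).$$
The $M$ products have modulus at most one. They are pairwise orthogonal functions of $X$, because the $x_i$ are independent. So the left side has second absolute moment at most $1/M$. Let $\beta(X)$ be the sum of its modulus over all these characters. Then $\mathbb E\beta\le(cn)^D/\sqrt M\le\delta$.

Fix $X$. Let $p$ be the density of $z$ with respect to the uniform law, and let $p_{\rm low}$ be the part of its Fourier expansion on these characters. This part is real, and $|p_{\rm low}|\le\beta$. Hence
$$\frac{p+\beta-p_{\rm low}}{1+\beta}$$
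is the density of a $D$-wise uniform law within total variation distance $\beta$ of the law of $z$. By Theorem 3 and (4), the conditional means of $F(z)$ and $F(y^\circ)$ differ by at most $(\delta+\beta)n$. Now average over $X$. □

*Theorem 5 (Main Theorem):* Suppose that a scheme of size $s$ on $n$ examples has error at most $\varepsilon$ on every $f\in\mathcal C$ under uniform noise with parameter $\gamma$. Then for every $\delta\in(0,1/2)$, the class $\mathcal C$ is $(m,\alpha)$-linear with
$$\alpha=4c(\gamma+\varepsilon+\delta),\qquad \ln m\le C'_{c,\delta}\,\ln n\,\ln s\,(\ln\ln s)^2. \tag{5}$$

*Proof:* Put $M=\lceil(cn)^{2D}/\delta^2\rceil$ and $m=1+cM$. Suppose that $\mathcal C$ is not $(m,\alpha)$-linear.

First we construct an orthogonal family. Let $V_0$ be the space of constant functions. For $j=1,\dots,M$, suppose that $V_{j-1}$ has dimension at most $1+c(j-1)$. Some $f_j\in\mathcal C$ then violates (1) when $\phi$ is a basis of $V_{j-1}$. By the duality of $L_1$ and $L_\infty$, there is $g_j:\mathcal X\to[-1,1]^c$ whose coordinates are orthogonal to $V_{j-1}$ and which satisfies
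$$\mathbb E\,g_j(x)_{f_j(x)}>\alpha .$$
Let $V_j$ be spanned by $V_{j-1}$ and the coordinates of $g_j$.

Let $\bar g_j$ be the average of the $c$ coordinates of $g_j$, and define
$$q_j(x)_a=\frac1c+\frac{g_j(x)_a-\bar g_j(x)}{2c}.$$
These are distributions on $[c]$, and they satisfy the hypothesis of Lemma 4. Since $\mathbb E\bar g_j=0$,
$$\mathbb E\,q_j(x)_{f_j(x)}>\frac1c+2(\gamma+\varepsilon+\delta). \tag{6}$$

Next we show that the scheme notices these perturbations. Fix $j$. Let $t$ be the clean labels of $f_j$, let $y$ be their noisy version, and let $\hat U$ be the minimizer for $y$. Draw $z_i\sim q_j(x_i)$. Using $\hat U$ as a candidate for the input $z$,
$$\begin{aligned}F(z)&\le F(y)-d(\hat U,y)+d(\hat U,z)\\&\le F(y)-d(t,y)+d(t,z)+2d(\hat U,t).\end{aligned} \tag{7}$$
We bound the four terms in expectation.

- We can couple $y$ and $y^\circ$ so that they differ only where a label was kept. By (4), $\mathbb E[F(y)-F(y^\circ)]\le\gamma n$.
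- We have $\mathbb Ed(t,y)=\eta n\ge(1-1/c-\gamma)n$.
- By (6), $\mathbb Ed(t,z)<\big(1-1/c-2(\gamma+\varepsilon+\delta)\big)n$.
- By assumption, $\mathbb Ed(\hat U,t)\le\varepsilon n$.

Hence $\mathbb E[F(z)-F(y^\circ)]<-2\delta n$ for every $j$. Averaging over $j$ contradicts Lemma 4. □

*Corollary 6:* Fix $c$, and consider classes and distributions indexed by a parameter $p$. Call a quantity quasi-polynomial if it is at most $\exp((\log p)^{O(1)})$. The following are equivalent.

1. For all constants $\gamma,\varepsilon\in(0,1)$, some scheme with quasi-polynomial $n$ and $s$ has error at most $\varepsilon$ on the whole class under uniform noise with parameter $\gamma$.
2. For every constant $\alpha>0$, the class is $(m,\alpha)$-linear with quasi-polynomial $m$.
3. For all constants $\gamma,\varepsilon\in(0,1)$, some scheme of linear programs with quasi-polynomial $n$ and $s$ has error at most $\varepsilon$ on the whole class under every instance-dependent noise with gap $\gamma$.

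*Proof:* Theorem 5 with small $\gamma,\varepsilon,\delta$ shows that 1) implies 2). Theorem 2, with $\alpha=\gamma\varepsilon/2$ and $n$ so large that $c\Gamma\le\gamma\varepsilon/2$, shows that 2) implies 3). Statement 1) is a special case of 3). □

At this scale, then, uniform noise is as hard for convex recovery as instance-dependent noise. Graphs and semidefinite constraints built from the sample can all be replaced by fixed features.

### C. Generalization Bound

The analysis in [1] rests on Rademacher complexity. For two classes we can identify the best value of this quantity. Use the labels $\pm1$ and the norm $|\cdot|/2$, with $R\ge0$ and $R=+\infty$ outside $[-1,1]^n$. Put
$$G(y)=n-2F(y)=\max_u\ \langle y,u\rangle-2R(u).$$
Define the *capacity* of a scheme by
$$\kappa=\frac1n\Big[\mathbb E\,G(y^\circ)+2\sup_{f\in\mathcal C}\mathbb E\,R(f(X))\Big].$$
If $R$ is the indicator of a convex set containing all clean labelings, then $\kappa$ is the Rademacher complexity of that set.

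*Theorem 7:* Let $\mathcal C$ be a class of $\pm1$-valued functions, and let $\delta\in(0,1/2)$.

1. If a scheme of size $s$ has finite capacity $\kappa$, then all of $\mathcal C$ lies within $L_1(\mu)$ distance $\kappa+4\delta$ of one subspace whose dimension obeys (5).
2. If all of $\mathcal C$ lies within $L_1(\mu)$ distance $\alpha$ of an $m$-dimensional subspace, then some scheme of linear programs of size $O(n)$ has capacity at most $\alpha+\Gamma$.

*Proof:* Suppose that 1) fails. The construction in Theorem 5, applied to scalar functions, gives $f_1,\dots,f_M\in\mathcal C$ and pairwise orthogonal $g_j:\mathcal X\to[-1,1]$ with $\mathbb Eg_jf_j>\kappa+4\delta$. Choose $j$ uniformly, and draw $z_i\in\{\pm1\}$ with mean $g_j(x_i)$. The candidate $u=f_j(X)$ gives
$$\mathbb EG(z)>(\kappa+4\delta)n-2\sup_f\mathbb ER(f(X))=\mathbb EG(y^\circ)+4\delta n .$$
This contradicts Lemma 4.

For 2), let $V$ be the restriction of the subspace to the sample. Take $R=\frac12\operatorname{dist}_1(\cdot,V)$ on the cube and apply Lemma 1. □

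## VI. Examples

We report no experiments. This section instead examines two explicit classes.

### A. Parities: Coupling the Examples Helps

*Theorem 8:* Fix $\gamma,\varepsilon\in(0,1)$. For $l\ge1$, let $b=2^l$ and $k=lb$. Let $\mathcal C$ be the class of parities on $\mathbb F_2^k$, with $\mu$ uniform. Some scheme with $n,s\le2^{O(b)}$ has error at most $\varepsilon$ under uniform noise with parameter $\gamma$. However, if $\mathcal C$ is $(m,1/2)$-linear, then $m\ge2^{k/2}/12$. Thus the dimension in Theorem 5 must in general be at least $(ns)^{\Omega(\log\log(ns))}$.

*Proof:* Put
$$\theta_0=\frac{\gamma\varepsilon}2,\quad\theta_{j+1}=\frac{\theta_j^2}8,\quad q_j=\Big\lceil\frac1{\theta_{j+1}}\Big\rceil,\quad Q=\prod_{j<l}q_j,\quad n=\Big\lceil\frac{4b2^bQ}{\theta_l^3}\Big\rceil .$$
Since $\theta_j=8(\theta_0/8)^{2^j}$, both $Q$ and $n$ are $2^{O(b)}$.

*The lists.* Split $\mathbb F_2^k$ into $l$ blocks of $b$ bits, and write $x_S=\sum_{i\in S}x_i$. We build lists $\mathcal L_0,\dots,\mathcal L_l$ of subsets of $[n]$, with repetitions allowed. Each $S\in\mathcal L_j$ has $2^j$ elements, and $x_S$ vanishes on the first $j$ blocks.

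Let $\mathcal L_0$ consist of the singletons. From $\mathcal L_j$, repeatedly extract a *group* of $q_j$ pairwise disjoint entries whose sums agree on block $j+1$, until this is impossible. Let $\mathcal L_{j+1}$ contain $S\cup S'$ for every unordered pair of entries in a common group.

By induction, each index lies in at most $q_0\cdots q_{j-1}$ entries of $\mathcal L_j$. Among the leftover entries with a given block value, a maximal disjoint family covers fewer than $q_j2^j$ indices, and every such entry meets one of those indices. So at most $b2^bQ$ entries are left over in total. It follows inductively that $n\le|\mathcal L_j|\le nQ$ and that the leftover fraction is at most $\theta_j/4$.

*The program.* Take a unit vector $v_0$ and a unit vector $v_S$ for every entry of every list. Require that
$$\langle v_S,v_{S'}\rangle=\langle v_0,v_{S\cup S'}\rangle\ \text{ within each group},\qquad\langle v_0,v_S\rangle=1\ \text{ for }S\in\mathcal L_l .$$
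Let $\mathcal K$ be the set of resulting vectors $u=(\langle v_0,v_{\{i\}}\rangle)_i$. Gram matrices describe $\mathcal K$ with size $2^{O(b)}$. It contains the labeling of each parity $f$, by taking $v_S=f(x_S)v_0$. Let $R$ be its indicator, so that the program maximizes $\langle y,u\rangle$ over $\mathcal K$.

*Its Rademacher complexity.* Fix feasible vectors and $\sigma\in\{\pm1\}^n$. Write $\sigma_S=\prod_{i\in S}\sigma_i$, and let $a_j$ be the average of $\sigma_S\langle v_0,v_S\rangle$ over $\mathcal L_j$. If $a_j\ge\theta_j$, then the average over the grouped entries is at least $\theta_j/2$. In each group,
$$\Big\|\frac1{q_j}\sum_S\sigma_Sv_S\Big\|^2\ge\Big(\frac1{q_j}\sum_S\sigma_S\langle v_0,v_S\rangle\Big)^2 .$$
Averaging over groups and using convexity gives $1/q_j+(1-1/q_j)a_{j+1}\ge\theta_j^2/4$. Hence $a_{j+1}\ge\theta_{j+1}$. So $a_0\ge\theta_0$ forces $a_l\ge\theta_l$.

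But $a_l$ is the average of $\sigma_S$ over $\mathcal L_l$, which does not depend on the vectors. Each set there is nonempty and appears at most $Q$ times. For uniform $\sigma$ we get $\mathbb Ea_l^2\le Q/n\le\theta_l^3$, so $\Pr(a_l\ge\theta_l)\le\theta_0$. Therefore $\mathbb E\max_{u\in\mathcal K}\langle\sigma,u\rangle\le2\theta_0n$.

Optimality gives $2\gamma\,d(\hat u,t)=\gamma\langle t,t-\hat u\rangle\le\langle y-\gamma t,\hat u-t\rangle$. By symmetrization and contraction, the right side has mean at most $4\theta_0n$. The error is thus at most $2\theta_0/\gamma=\varepsilon$.

*The dimension.* Suppose that $\mathcal C$ is $(m,1/2)$-linear, and let $V$ be the span of the features. Subtracting the two coordinates in (1), each parity $f$ has a $v\in V$ with $\|f-v\|_1\le1/2$. In particular $\|v\|_1\le3/2$.

Let $\omega$ be the sum of the absolute values of an Auerbach basis of $V\subseteq L_1$. Then $\mathbb E\omega\le m$ and $|v|\le\frac32\omega$. The set $\Omega=\{\omega\le4m\}$ has measure at least $3/4$. Hence $\langle f,v1_\Omega\rangle\ge1/4$ and $\|v1_\Omega\|_2^2\le9m$. So the projection of $f$ onto $V1_\Omega$ has squared norm at least $1/(144m)$. The $2^k$ parities are orthonormal, so these squared norms sum to at most $m$. □

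### B. Linear Classifiers at Any Noise Rate

A labeling is *linear* if it is the row-wise argmax of $XZ$ for some $Z$, with ties broken by the smallest index.

*Theorem 9:* Fix $c\ge2$, $\gamma\in(0,1)$, $\delta\in(0,1/2)$ and an integer $a\ge2$. There is $\beta>0$ such that, for infinitely many $p$, there are a feature matrix $X\in\{0,1\}^{n\times p}$ with $n=p^a$ and a random linear labeling $t$ with the following properties.

1. Under uniform noise with parameter $\gamma$, every recovery program of size at most $\exp(p^\beta)$ has $\mathbb Ed(\hat U,t)\ge(\eta/2-3\delta)n$.
2. If, in addition, $R$ is the indicator of a set containing all linear labelings, then $\mathbb Ed(\hat U,y)\le6\delta n$. That is, the program nearly returns the noisy labels.

*Proof:* Choose $r$ with $c2^{-r}\le\delta$. Let $\psi$ map $r$ bits, read as a number $\vartheta\in[0,1)$, to the label $1+\lfloor c\vartheta\rfloor$. For an integer $K$, put $h=\lceil\sqrt{2K\ln(2r/\delta)}\rceil$ and $k=2hr$. Fix $K$ so large that $ak<K/4$.

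An example is a point $x\in[N]^K$. Its features are the one-hot encodings of its restrictions to all $k$-subsets of coordinates. Thus $p=\binom KkN^k$. We let $N$ grow.

For uniform $w\in\{\pm1\}^{K\times N}$, define $\pi_w(x)=\prod_jw_{j,x_j}$ and $\sigma_w(x)=\sum_jw_{j,x_j}$. Some polynomial $P$ of degree at most $2h$ satisfies $P(\sigma_w(x))=\pi_w(x)$ whenever $|\sigma_w(x)|\le h$. Take independent copies $w^1,\dots,w^r$, and give class $e$ the score
$$\sum_{\xi\in\{\pm1\}^r:\ \psi(\xi)=e}\ \prod_{j=1}^r\frac{1+\xi_jP(\sigma_{w^j}(x))}2 .$$
Each monomial of this score involves at most $k$ coordinates of $x$, so the score is linear in the features. Let $t$ be the resulting labeling. By Hoeffding's inequality, each $x$ receives the label $\psi(\pi_{w^1}(x),\dots,\pi_{w^r}(x))$ with probability at least $1-\delta$.

Draw the $n$ examples uniformly, and put $D=\lfloor\sqrt N\rfloor$. The values of $\pi_w$ on the examples are $D$-wise uniform unless some set of $j$ examples, $1\le j\le D$, uses every value of every coordinate an even number of times. Counting pairings, this has probability at most
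$$\sum_{j=1}^Dn^j(j/N)^{jK/2}\le\sum_{j\ge1}(nN^{-K/4})^j=o(1).$$
Fix a sample for which it does not occur.

Extend the $r$ parity bits of each example by fresh random bits to a real number $\vartheta\in[0,1)$, and assign the label $1+\lfloor c\vartheta\rfloor$. This gives a $D$-wise uniform $t'\in[c]^n$ with $\mathbb Ed(t,t')\le2\delta n$. Apply the same noise to $t$ and $t'$, obtaining $y$ and $y'$. Then $y'$ is $D$-wise uniform, and $\mathbb Ed(y,y')\le2\delta n$.

Take $\beta=1/(3k)$. For large $N$, Theorem 3 applies to both $t'$ and $y'$. With (4), it gives $\mathbb E[F(y)-F(t)]\le6\delta n$. In case 2) we have $F(t)=0$ and $F(y)=d(\hat U,y)$, which proves that claim. In general,
$$F(t)\le F(y)-d(\hat U,y)+d(\hat U,t)\le F(y)-d(t,y)+2d(\hat U,t).$$
Taking expectations proves 1). □

## VII. Conclusion

The assumption behind LNSI, in its approximate form, characterizes convex label recovery at all constant noise rates up to a quasi-polynomial change of size. Linear separability cannot replace it, even at low noise. One quantitative gap remains. For programs of polynomial size, the logarithm of the number of features needed lies between $\Omega(\log n\log\log n)$ and $O(\log^2n\,(\log\log n)^2)$ in the worst case. We have not closed this gap.

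## Appendix
## Proof of the Invariance Theorem

For a matrix-valued function $G$ on the uniform cube $\{\pm1\}^N$, put $\|G\|_p=(\mathbb E\operatorname{tr}(GG^*)^{p/2})^{1/p}$. Let $\|G\|_\infty$ be its largest operator norm. The operator $T_z$ multiplies the character $\chi_S$ by $z^{|S|}$. For $z\in[-1,1]$, it averages over independent bit flips.

We need three lemmas. The first is Stein's interpolation theorem for Schatten norms.

*Lemma 10 [15], [16]:* Let $\Phi_u$ be linear maps between spaces of complex matrix-valued functions on the cube. Suppose that $u\mapsto\Phi_u$ is bounded and continuous on $0\le\operatorname{Re}u\le1$ and analytic inside. If $\|\Phi_u\|_{\infty\to\infty}\le1$ for $\operatorname{Re}u=0$ and $\|\Phi_u\|_{2\to2}\le a$ for $\operatorname{Re}u=1$, then $\|\Phi_{1/2}\|_{4\to4}\le\sqrt a$.

The second uses complex noise parameters, in the manner of [17].

*Lemma 11:* Let $\tau>0$ and $\zeta_0=1/\cosh\tau$. For every real $G$ and every $k$, some real matrix polynomial $G'$ of degree at most $k$ satisfies $\|T_{e^{-\tau}}G-G'\|_4\le\zeta_0^{k+1}\|G\|_4/(1-\zeta_0)$.

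*Proof:* For $|\zeta|\le1$, put $w=\sqrt{(1-\zeta)/(1+\zeta)}$ and $z(\zeta)=(1-w)/(1+w)$. The function $z$ is analytic in the disc, extends continuously to its boundary, and has real Taylor coefficients. Also $z(0)=0$ and $z(\zeta_0)=e^{-\tau}$.

If $|\zeta|=1$ and $\zeta\ne\pm1$, then $w=w_0e^{\pm i\pi/4}$ with $w_0>0$. Apply Lemma 10 to $T_{(1-w_u)/(1+w_u)}$, where $w_u=w_0e^{\pm i\pi u/2}$. For $\operatorname{Re}u=0$ this is an averaging operator, and for $\operatorname{Re}u=1$ it is an $L_2$ isometry. Hence $\|T_{z(\zeta)}G\|_4\le\|G\|_4$ on the unit circle.

Write $T_{z(\zeta)}G=\sum_j\zeta^jG_j$. Cauchy's estimate gives $\|G_j\|_4\le\|G\|_4$. Since $z(0)=0$, the degree of $G_j$ is at most $j$. Truncate the series at $j=k$. □

*Lemma 12:* Let $0<\tau\le1$ and $\Lambda\ge2+\ln(1/\tau)$. There is $D_0=O(\tau^{-2}\Lambda\ln^2\Lambda)$ with the following property. Every PSD-valued $A$ on the cube has a pointwise PSD polynomial $P$ of degree at most $D_0$ with $\|T_{e^{-\tau}}A-P\|_2\le e^{-\Lambda}\|A\|_2$.

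*Proof:* Assume $\|A\|_2=1$ and put $G=A^{1/2}$, so that $\|G\|_4=1$. Let $H=2^{l+1}-1$ be the least number of this form with $H\ge10(\Lambda+1)$. Put $\rho=e^{-\tau/(2H)}$.

*Step 1: A decomposition.* For $I\subseteq[N]$, define the Fourier multiplier
$$M^\rho_I\chi_S=1[I\subseteq S]\,(1-\rho^2)^{|I|/2}\rho^{|S|-|I|}\chi_S .$$
Summing the product of the multipliers of $\chi_S$ and $\chi_{S'}$ over $I$ gives $\rho^{|S\triangle S'|}$. So every matrix-valued $B$ satisfies
$$T_\rho(BB^*)=\sum_I(M^\rho_IB)(M^\rho_IB)^*. \tag{8}$$

For a word $\omega=(I_1,I_2,\dots)$, let $M^\rho_\omega$ be the product of the corresponding multipliers. For $0\le j\le l$, block $j$ consists of the positions $2^j,\dots,h_j$, where $h_j=2^{j+1}-1$. Let $N_j$ be the total size of the sets in block $j$. Stop a word at the end of the first block with $N_j>64j^22^j$.

Let $A_j$ be the sum of $(M^\rho_\omega G)(M^\rho_\omega G)^\top$ over the words stopped at block $j$. Let $W$ be the horizontal concatenation of the $M^\rho_\omega G$ over the words of length $H$ that never stop. Iterating (8),
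$$T_\rho^HA=WW^\top+\sum_{j=0}^lT_\rho^{H-h_j}A_j. \tag{9}$$

*Step 2: The stopped terms are small.* We have
$$A_0=T_\rho(G^2)-(T_\rho G)^2=\tfrac12\,\mathbb E\big(G(x')-G(x'')\big)^2,$$
where $x'$ and $x''$ are independent noisy copies of the argument. For PSD matrices $B$ and $B'$, the positive eigenvalues of $B-B'$ are dominated by those of $B$, and the negative ones in absolute value by those of $B'$. So $\operatorname{tr}(B-B')^4\le\operatorname{tr}B^4+\operatorname{tr}B'^4$. Jensen's inequality now gives $\|A_0\|_2\le a_0:=2^{-1/2}$.

For $j\ge1$, consider the linear map sending $B$ to the concatenation of the $M^\rho_\omega B$ over the words stopped at block $j$. By (8), its $\infty\to\infty$ norm is at most one. Its squared $2\to2$ norm is the largest probability, over $S$, of stopping at block $j$ when the $I_i$ are independent random subsets of $S$ of rate $1-\rho^2$.

In this experiment $N_j$ is binomial with mean $2^j\lambda$, where $\lambda=(1-\rho^2)|S|$. For a binomial variable $N'$, Chernoff's bound shows that $\sqrt{N'}$ deviates from $\sqrt{\mathbb EN'}$ by at least $x$ in a given direction with probability at most $e^{-x^2}$. There are two cases.

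- If $\sqrt\lambda\le8j-4$, stopping at block $j$ needs an upward deviation of $4\cdot2^{j/2}$.
- Otherwise, passing block $j-1$ needs a downward deviation of $4\cdot2^{(j-1)/2}$.

So the probability is at most $\exp(-8\cdot2^j)$. By Lemma 10 for a constant family, the $4\to4$ norm is at most $\exp(-2\cdot2^j)$. Therefore $\|A_j\|_2\le a_j:=\exp(-4\cdot2^j)$. These values satisfy
$$\sum_ja_je^{h_j/10}\le0.9. \tag{10}$$

*Step 3: The surviving term has nearly low degree.* The definition gives
$$M_I^\rho=\Big(\frac{1+\rho}\rho\Big)^{|I|/2}T_{\sqrt\rho}\,M_I^{\sqrt\rho},\qquad\frac{1+\rho}\rho\le3 .$$
The sets in a surviving word have total size at most $J=64l^2H$. Hence $W=T_{e^{-\tau/4}}W'$, where $W'W'^\top\preceq3^JT_{\sqrt\rho}^HA$ by (8). Thus $\|W'\|_4\le3^{J/2}$, while $\|W\|_4\le1$ by (9).

Since $1-1/\cosh(\tau/4)\ge\tau^2/33$, Lemma 11 gives a polynomial $\tilde W$ of degree $O(\tau^{-2}(J+\Lambda))$ with $\|W-\tilde W\|_4\le e^{-\Lambda}/60$. Let $D_0$ be twice this degree bound. By Hölder's inequality,
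$$\|WW^\top-\tilde W\tilde W^\top\|_2\le e^{-\Lambda}/20 .$$

*Step 4: Recursion.* The pointwise PSD polynomials of degree at most $D_0$ form a convex cone, which the contraction $T_\rho$ preserves. Let $\epsilon(k)$ be the supremum of the distance from $T_\rho^kA$ to this cone, over PSD-valued $A$ with $\|A\|_2\le1$. Always $\epsilon(k)\le1$. For $k\ge H$, (9) gives
$$\epsilon(k)\le e^{-\Lambda}/20+\sum_ja_j\,\epsilon(k-h_j).$$
By (10) and induction, $\epsilon(k)\le e^{-\Lambda}/2+e^{-(k-H)/10}$ for all $k\ge0$. Take $k=2H$. □

*Proof of Theorem 3:* Put
$$r=\lceil\log_2(8c/\delta)\rceil,\qquad\tau=\frac\delta{2r},\qquad\Lambda=\ln\frac{16(s+1)r}\delta .$$
Take $D_0\ge r$ from Lemma 12, and let $D=2D_0$.

*Reduction to bits.* Add independent uniform variables on $[0,1)$ to the numbers $y_i-1$, and divide by $c$. Let $x_i$ be the first $r$ binary digits of the $i$th result. Then $x\in\{\pm1\}^{nr}$ has a $D$-wise uniform law $\nu$. With $\psi$ as in Section VI-B, we have $\Pr(\psi(x_i)\ne y_i)\le c2^{-r}\le\delta/8$. The same construction turns $y^\circ$ into uniform bits. Write $F(x)$ for the value at the labels $\psi(x_i)$. By (4), it suffices to show $|\mathbb E_\nu F-\mathbb EF|\le3\delta n/4$, where $\mathbb E$ is the uniform mean.

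*Factorization.* Let $U(x')$ be a minimizer for the input $x'$. Its suboptimality for the input $x$ is
$$S(x,x')=F(x')-F(x)+\sum_i\Delta_i(x_i,x'), \tag{11}$$
where $\Delta_i(\xi,x')=\|U_i(x')-e_{\psi(\xi)}\|-\|U_i(x')-e_{\psi(x_i')}\|$. We have $|\Delta_i(\xi,x')|\le1[\xi\ne x_i']$ and $0\le S\le2n$.

We use the standard factorization and rescaling arguments [18], [19]. For each $x$, the objective minus $F(x)$ is a nonnegative affine function on the spectrahedron that projects onto (3). Restrict to the affine hull of that spectrahedron and remove the common kernel of $L$. The resulting description is strictly feasible. By semidefinite duality, the affine function equals $\operatorname{tr}(A'L(v))+a$ with $A'\succeq0$ and $a\ge0$. Evaluate it at a lift of $U(x')$ for which the inequalities in (3) are tight. This gives
$$S(x,x')=\operatorname{tr}\big(A(x)B(x')\big)$$
with PSD matrices of order at most $s+1$.

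Compress both families to the span of the ranges of the $B(x')$. Choose a convex combination $\bar B$ of the $B(x')$ with maximal determinant, and change basis so that $\bar B=I$. First-order optimality gives $\operatorname{tr}B(x')\le s+1$. Also $\operatorname{tr}A(x)=\operatorname{tr}(A(x)\bar B)\le2n$.

*Positivity under $\nu$.* Let $\Pi$ be $T_{e^{-\tau}}$ followed by projection onto degree at most $D_0$. Lemma 12 gives a pointwise PSD polynomial $P$ with $\|\Pi A-P\|_2\le2ne^{-\Lambda}$. The squared Frobenius norm of $\Pi A-P$ has degree at most $D$, so it has the same mean under $\nu$ as under the uniform law. Since $\operatorname{tr}(PB)\ge0$ pointwise,
$$\mathbb E_\nu\operatorname{tr}\big((\Pi A)(x)B(x)\big)\ge-2n(s+1)e^{-\Lambda}\ge-\delta n/4. \tag{12}$$
Exchanging the roles of $A$ and $B$ gives
$$\mathbb E_\nu\operatorname{tr}\big(A(x)(\Pi B)(x)\big)\ge-\delta n/4. \tag{13}$$

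*Evaluation.* Let $\bar\Delta_i(x)$ be the mean of $\Delta_i(\xi,x)$ when $\xi$ is a noisy copy of $x_i$ with parameter $e^{-\tau}$. Then $\bar\Delta_i\le r\tau=\delta/2$.

Apply $\Pi$ to the first argument of (11), and set $x'=x$. Each $\Delta_i$ has degree at most $r$ in that argument, and $\mathbb E_\nu\Pi F=\mathbb EF$. So the left side of (12) equals $\mathbb E_\nu F-\mathbb EF+\sum_i\mathbb E_\nu\bar\Delta_i$. Hence $\mathbb EF-\mathbb E_\nu F\le3\delta n/4$.

Applying $\Pi$ to the second argument instead, the left side of (13) equals
$$\mathbb EF-\mathbb E_\nu F+\sum_i\sum_\xi\mathbb E_\nu\big[1[x_i=\xi]\,(\Pi\Delta_i(\xi,\cdot))(x)\big].$$
Each product has degree at most $r+D_0\le D$, so $\nu$ may be replaced there by the uniform law. The operator $\Pi$ is self-adjoint and acts on $1[x_i=\xi]$ as $T_{e^{-\tau}}$. The double sum is therefore $\sum_i\mathbb E\bar\Delta_i\le\delta n/2$. Hence $\mathbb E_\nu F-\mathbb EF\le3\delta n/4$. □
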